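\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{bm}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{exam}[lemma]{\normalfont \scshape Example}
\newtheorem{rem}[lemma]{\normalfont \scshape Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\bfx}{\bm{x}}
\newcommand{\bfy}{\bm{y}}
\newcommand{\bfu}{\bm{u}}
\newcommand{\bfv}{\bm{v}}
\newcommand{\bfw}{\bm{w}}
\newcommand{\bff}{\bm{f}}
\newcommand{\bfg}{\bm{g}}
\newcommand{\bfZ}{\bm{Z}}
\newcommand{\bfxi}{\bm{\xi}}
\newcommand{\bfzero}{\bm{0}}
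\newcommand{\bfone}{\bm{1}}

\allowdisplaybreaks[4]
\begin{document}

\title[Almost Idempotent $D$-Norms]{On Almost Idempotent $\boldsymbol{D}$-Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Falk proved that a $D$-norm on $\R^d$ which equals its square is a sum of sup-norms over the blocks of a partition. We show that a block structure persists if the square is only assumed to be at most $K$ times the norm, where $K<2$. For every $p>1$ with $K^p<2$ there is a partition such that, up to factors independent of $d$, the norm lies between the sum of the sup-norms and the sum of the $L_p$-norms of the blocks. This fails if $K^p>2$. The norm is also within a factor $C_Kd^{\log_2K}$ of an idempotent $D$-norm. For the logarithmic ratio metric we find that the best constant which bounds the distance to the idempotents by the distance to the square is asymptotic to $\log_2d$.
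\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $\bfZ=(Z_1,\dots,Z_d)$ be a random vector (rv) with nonnegative components of mean one, and let $\bfZ'$ be an independent copy. The \emph{$D$-norm} with \emph{generator} $\bfZ$ and its \emph{square} are
\[
\norm{\bfx}_D:=E\left(\norm{\bfx\bfZ}_\infty\right),\qquad
\norm{\bfx}_{D^2}:=E\left(\norm{\bfx\bfZ\bfZ'}_\infty\right)=E\left(\norm{\bfx\bfZ}_D\right),\qquad \bfx\in\R^d,
\]
where vectors are multiplied componentwise. The square does not depend on the choice of the generator, and Jensen's inequality gives
\[
\norm\cdot_\infty\le\norm\cdot_D\le\norm\cdot_{D^2}\le\norm\cdot_1 .
\]
Every $L_p$-norm $\norm\cdot_p$ is a $D$-norm. For $1<p<\infty$ this \emph{logistic} norm is generated by independent Fr\'echet variables with parameter $p$, scaled to have mean one.

Put $[d]:=\set{1,\dots,d}$. For $A\subset[d]$ let $\bfone_A$ be the indicator vector of $A$, and let $\bfx_A:=\bfx\bfone_A$. A partition $\cA$ of $[d]$ into nonempty blocks defines the norms
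\[
\norm{\bfx}_{\cA}:=\sum_{A\in\cA}\norm{\bfx_A}_\infty,\qquad
\norm{\bfx}_{\cA,p}:=\sum_{A\in\cA}\norm{\bfx_A}_p .
\]
A $D$-norm that coincides with its square is \emph{idempotent}. The starting point of this paper is the following characterization from \citet{falk13}; see also \citet[Section 1.9]{falk19} for the multiplication of $D$-norms.

\begin{theorem}[Falk]\label{thm:falk}
The idempotent $D$-norms on $\R^d$ are exactly the norms $\norm\cdot_\cA$, where $\cA$ is a partition of $[d]$.
\end{theorem}

We weaken the equation in this theorem to an inequality. For $K\ge1$ we say that $\norm\cdot_D$ is \emph{$K$-doubling} if
\begin{equation}\label{eq:doubling}
\norm{\bfx}_{D^2}\le K\norm{\bfx}_D,\qquad\bfx\in\R^d.
\end{equation}
Idempotence is the case $K=1$. In terms of the metric
\[
\rho\left(\norm\cdot_{D^{(1)}},\norm\cdot_{D^{(2)}}\right):=\sup_{\bfx\ne\bfzero}\abs{\log\frac{\norm{\bfx}_{D^{(1)}}}{\norm{\bfx}_{D^{(2)}}}},
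\]
condition \eqref{eq:doubling} says that the distance between the norm and its square is at most $\log K$.

\begin{rem}\upshape
The functions $G_D(\bfx)=\exp(-\norm{\bfx}_D)$, $\bfx\le\bfzero$, are the max-stable distribution functions with standard negative exponential margins \citep{falk19}, and \eqref{eq:doubling} reads $G_{D^2}\ge G_D^K$. The norm $\norm\cdot_\cA$ describes independent blocks of completely dependent components, and $\norm\cdot_{\cA,p}$ describes independent logistic blocks. Maximizing along rays shows that two $D$-norms at distance $\rho$ have distribution functions at Kolmogorov distance $\max_{0\le s\le1}(s-s^{\exp(\rho)})$, in every dimension. A different metric on the $D$-norms, of Wasserstein type, was studied by \citet{afz15}, and \citet{fast19} determined the idempotents in the related semigroup of $F$-norms. We know of no earlier structure theorem under \eqref{eq:doubling} with $K>1$.
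\end{rem}

\begin{rem}\label{rem:experiments}\upshape
The probability measures $P_i(F):=E(Z_i1_F)$, $i\in[d]$, form a statistical experiment in which $\bfZ$ is observed. For a prior $\bfx$, the number $\norm{\bfx}_D$ is the largest probability of guessing $i$ correctly from one observation, and $\norm{\bfx}_{D^2}$ is the same quantity for two observations. In this language, for which we refer to \citet{torg91}, idempotence means that any two of the $P_i$ are equal or mutually singular. The gain from additional observations was studied by \citet{lecam74}, \citet{torg81} and \citet{mammen86} in terms of deficiencies, which bound differences of risks. Here we deal with ratios, and so we need estimates that remain informative when $\norm{\bfx}_D$ is much smaller than $\norm{\bfx}_1$.
\end{rem}

After some preparation in Section \ref{sec:doubling}, we prove our main result, Theorem \ref{thm:main}, in Section \ref{sec:blocks}. It states that for $1<p<\infty$ and $1\le K<2^{1/p}$, every $K$-doubling $D$-norm admits a partition $\cA$ with
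\begin{equation}\label{eq:sandwich}
C^{-1}\norm{\bfx}_\cA\le\norm{\bfx}_D\le C\norm{\bfx}_{\cA,p},\qquad\bfx\in\R^d,
\end{equation}
where $C$ is explicit and depends only on $K$ and $p$. This resembles the theorem of \citet{kneser53}, by which a finite subset of an abelian group with doubling constant below $2$ is governed by a subgroup.

In Section \ref{sec:exponent} we show for $1<K<2$ that the upper bound in \eqref{eq:sandwich} can be replaced by $Cd^{\log_2K}\norm{\bfx}_\cA$, with $C$ depending only on $K$. This exponent cannot be lowered while the lower bound keeps a constant independent of $d$. In particular, \eqref{eq:sandwich} fails for $K>2^{1/p}$. We do not know whether \eqref{eq:sandwich} itself holds for $K=2^{1/p}$.

Section \ref{sec:almost} treats $K$ close to one. There we obtain \eqref{eq:sandwich} with constants close to one for suitable large $p$, and the case $K=1$ gives back the classification in Theorem \ref{thm:falk}. Finally, Corollary \ref{cor:ulam} shows that the least constant $\Gamma_d$ such that
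\begin{equation}\label{eq:ulam}
\min_{\cA}\rho\left(\norm\cdot_D,\norm\cdot_\cA\right)\le\Gamma_d\,\rho\left(\norm\cdot_D,\norm\cdot_{D^2}\right)
\end{equation}
for all $D$-norms on $\R^d$ satisfies $\Gamma_d\sim\log_2d$ as $d\to\infty$.

\section{Doubling of $D$-Norms}\label{sec:doubling}

We use the measures $P_i$ from Remark \ref{rem:experiments} throughout. By a \emph{randomized function} of $\bfZ$ we mean a measurable function of $\bfZ$ and of an independent uniformly distributed variable. Our first observation is that \eqref{eq:doubling} can be tested with other norms than the sup-norm.

\begin{lemma}\label{lem:transfer}
Let $\norm\cdot_D$ be $K$-doubling, and let $\norm{\bfy}_*=E(\norm{\bfy\bfxi}_\infty)$ for a nonnegative integrable rv $\bfxi$. Then
\[
E\left(\norm{\bfx\bfZ\bfZ'}_*\right)\le KE\left(\norm{\bfx\bfZ}_*\right),\qquad\bfx\in\R^d.
\]
\end{lemma}

\begin{proof}
By Fubini's theorem the two sides equal $E(\norm{\bfx\bfxi}_{D^2})$ and $KE(\norm{\bfx\bfxi}_D)$.
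\end{proof}

The next two lemmas are known. The first is a form of the minimax theorem, and the second belongs to the inequalities discussed by \citet{jameson14}. We include the short proofs.

\begin{lemma}\label{lem:minimax}
Let $V\subset[0,1]^n$ be nonempty and convex. Suppose that $\sup_{\bfv\in V}\sum_iw_iv_i\ge c$ for every probability vector $\bfw$ with positive entries. Then for each $c'<c$ there is $\bfv\in V$ with $\min_iv_i>c'$.
\end{lemma}

\begin{proof}
The assumption extends to all probability vectors by continuity. If $V$ were disjoint from the open convex set $(c',\infty)^n$, a separating hyperplane would give a probability vector $\bfw$ with $\sum_iw_iv_i\le c'$ for all $\bfv\in V$.
\end{proof}

\begin{lemma}\label{lem:elementary}
For $0<\beta<1$ and $a,b\ge0$ we have
\[
(a+b)^\beta\ge a^\beta+b^\beta-(2-2^\beta)(ab)^{\beta/2}.
\]
\end{lemma}

\begin{proof}
We may assume $ab>0$ and then, by homogeneity and symmetry, $a=e^u$, $b=e^{-u}$ with $u\ge0$. The function $u\mapsto a^\beta+b^\beta-(a+b)^\beta$ equals $2-2^\beta$ at zero. With $\lambda:=a/(a+b)\in[1/2,1]$, its derivative is
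\[
\beta(a+b)^\beta\left(\lambda^\beta-(1-\lambda)^\beta-(2\lambda-1)\right).
\]
The last factor is convex on $[1/2,1]$ and vanishes at both endpoints, so it is nonpositive.
\end{proof}

For $1<p<\infty$ and $1\le K<2^{1/p}$ we put
\begin{equation}\label{eq:delta}
q:=\frac p{p-1},\qquad \delta:=\frac{2^{1/p}-K}{2^{1/p}-1}\in(0,1].
\end{equation}
With a nonzero vector $\bfx\ge\bfzero$ we associate
\[
N=N(\bfx):=E\left(\norm{\bfx\bfZ}_p\right),\qquad
f_i:=\frac{(x_iZ_i)^p}{\norm{\bfx\bfZ}_p^p},\qquad
\varphi_i:=f_i^{1/q},\qquad s_i:=E(Z_i\varphi_i),
\]
where $f_i:=1/d$ if $\bfx\bfZ=\bfzero$. A prime indicates that $\bfZ$ is replaced by $\bfZ'$. The functional $N$ is the one that underlies the information radius of \citet{sibson69}. Note that $\bff=(f_1,\dots,f_d)$ is a random probability vector and that
\[
\sum_ix_iZ_i\varphi_i=\norm{\bfx\bfZ}_p,\qquad\sum_ix_is_i=N\ge\norm{\bfx}_D.
\]
If $\norm\cdot_D$ is $K$-doubling, then H\"older's inequality and Lemma \ref{lem:transfer} show that every random probability vector $\bfg$ satisfies
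\begin{equation}\label{eq:test}
\sum_ix_iE\left(Z_iZ_i'g_i^{1/q}\right)\le E\left(\norm{\bfx\bfZ\bfZ'}_p\right)\le KN.
\end{equation}
We will use three different choices of $\bfg$. The first one produces the threshold $2^{1/p}$.

\begin{lemma}\label{lem:key}
Let $1<p<\infty$ and $1\le K<2^{1/p}$, and let $\norm\cdot_D$ be $K$-doubling. For every nonzero $\bfx\ge\bfzero$ and arbitrary events $F_1,\dots,F_d$,
\[
\frac\delta2N\le\sum_ix_iE\left(Z_i\varphi_i1_{F_i}\right)+\sum_ix_is_iP_i\left(F_i^\complement\right).
\]
\end{lemma}

\begin{proof}
Take $\bfg:=(\bff+\bff')/2$ and put $r_i:=E(Z_i\sqrt{\varphi_i})$. Lemma \ref{lem:elementary} with $\beta=1/q$ gives
\[
g_i^{1/q}\ge2^{1/p}\,\frac{\varphi_i+\varphi_i'}2-(2^{1/p}-1)\sqrt{\varphi_i\varphi_i'}.
\]
Since $\bfZ$ and $\bfZ'$ are independent, \eqref{eq:test} yields
\[
KN\ge2^{1/p}N-(2^{1/p}-1)\sum_ix_ir_i^2,
\]
that is, $\delta N\le\sum_ix_ir_i^2$. Split $r_i$ over $F_i$ and its complement, and apply the Cauchy--Schwarz inequality with respect to $P_i$ to both parts. This gives
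\[
r_i^2\le2E\left(Z_i\varphi_i1_{F_i}\right)+2s_iP_i\left(F_i^\complement\right),
\]
and the assertion follows.
\end{proof}

\section{Blocks of $D$-Norms}\label{sec:blocks}

In this section $1<p<\infty$, $1\le K<2^{1/p}$, and $\norm\cdot_D$ is $K$-doubling. With $q$ and $\delta$ from \eqref{eq:delta}, set
\[
h:=\left(\frac{32}{\delta^2}\right)^q,\qquad M:=\frac{4h}\delta,\qquad c:=\frac\delta5 .
\]
We call $B\subset[d]$ \emph{small} if $\norm{\bfx_B}_D\le M\norm{\bfx_B}_p$ for all $\bfx\in\R^d$. Subsets of small sets are small. The following lemma supplies small sets.

\begin{lemma}\label{lem:small}
For every probability vector $\bfu\in\R^d$, the set
\[
B(\bfu):=\Big\{i\in[d]:\,P_i\Big(Z_i>h\sum_ju_jZ_j\Big)\le\frac\delta4\Big\}
\]
is small.
\end{lemma}

\begin{proof}
Put $W:=\sum_ju_jZ_j$, so that $E(W)=1$, and let $\bfx\ge\bfzero$ be nonzero and supported on $B(\bfu)$. By H\"older's inequality, $\sum_ix_i\varphi_i\le\norm{\bfx}_p$. Lemma \ref{lem:key} with $F_i=\set{Z_i\le hW}$ therefore gives
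\[
\frac\delta2N\le hE\Big(W\sum_ix_i\varphi_i\Big)+\frac\delta4N\le h\norm{\bfx}_p+\frac\delta4N.
\]
Hence $\norm{\bfx}_D\le N\le M\norm{\bfx}_p$.
\end{proof}

The next result is the central step. In statistical terms, it provides a small confidence set whose level does not depend on the dimension.

\begin{prop}\label{prop:list}
There is a random set $L\subset[d]$, a randomized function of $\bfZ$, such that every value of $L$ is small and
\[
P_i(i\in L)\ge c,\qquad i\in[d].
\]
\end{prop}

\begin{proof}
As $L$ runs through the randomized functions of $\bfZ$ with small values, the vectors $(P_i(i\in L))_{i\in[d]}$ form a convex set. Let $\bfw$ be a probability vector with positive entries. By Lemma \ref{lem:minimax} it is enough to find such an $L$ with
\begin{equation}\label{eq:weighted}
\sum_iw_iP_i(i\in L)\ge\frac\delta4 .
\end{equation}

On $(0,\infty)^d$ we have
\[
N(\bfx)-\sum_iw_i\log x_i\ge\sum_iw_i(x_i-\log x_i),
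\]
so the continuous function on the left attains its minimum at some point $\bfx$. The partial derivative of $\norm{\bfx\bfZ}_p$ with respect to $x_i$ is $Z_i\varphi_i$, and the difference quotients are bounded by $Z_i$. By dominated convergence, $\partial N/\partial x_i=s_i$. The minimizer thus satisfies
\[
x_is_i=w_i,\quad i\in[d],\qquad\text{and hence}\qquad N=1.
\]
With the vector $\bff$ belonging to this $\bfx$, put $L:=B(\bff)$. Its values are small by Lemma \ref{lem:small}.

We apply \eqref{eq:test} to
\[
g_i:=\frac{f_iZ_i'}{\sum_jf_jZ_j'},
\]
where $\bfg:=\bff$ if the denominator vanishes. On the event $\{Z_i'>h\sum_jf_jZ_j'\}$ we have $g_i\ge hf_i$. This is also true if the denominator vanishes, because then $f_i=0$ on this event. The definition of $B(\bff)$ now shows that
\[
E\left(Z_i'g_i^{1/q}\mid\bfZ\right)\ge\frac\delta4h^{1/q}\varphi_i1(i\notin L)=\frac8\delta\,\varphi_i1(i\notin L).
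\]
Since $KN<2$, we obtain from \eqref{eq:test}
\[
\sum_ix_iE\left(Z_i\varphi_i1(i\notin L)\right)\le\frac\delta4 .
\]
Lemma \ref{lem:key} with $F_i=\set{i\notin L}$ gives \eqref{eq:weighted}.
\end{proof}

To pass from the random set to a fixed partition we select a maximal family of almost disjoint members. This idea comes from the covering argument of \citet{ruzsa99}.

\begin{theorem}\label{thm:main}
Let $1<p<\infty$ and $1\le K<2^{1/p}$, and put $C:=(6/\delta)^{13q^3}$ with $q$ and $\delta$ from \eqref{eq:delta}. For every $d$ and every $K$-doubling $D$-norm on $\R^d$ there is a partition $\cA$ of $[d]$ such that
\[
C^{-1}\sum_{A\in\cA}\norm{\bfx_A}_\infty\le\norm{\bfx}_D\le C\sum_{A\in\cA}\norm{\bfx_A}_p,\qquad\bfx\in\R^d.
\]
\end{theorem}

\begin{proof}
Take $L$ from Proposition \ref{prop:list} and put
\[
Y_i:=Z_i1(i\in L),\qquad m:=\left\lfloor(2M/c)^q\right\rfloor+1,\qquad\eta:=c/m.
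\]
Then $E(Y_i)\ge c\ge\eta$. Let $T\subset[d]$ be maximal under inclusion subject to $E(\min(Y_a,Y_b))<\eta$ for all distinct $a,b\in T$. By maximality there is a partition $\cA=\set{A_a:\,a\in T}$ with $a\in A_a$ and
\begin{equation}\label{eq:overlap}
E(\min(Y_a,Y_i))\ge\eta,\qquad i\in A_a.
\end{equation}
It suffices to prove the two bounds for $\bfx\ge\bfzero$.

We begin with the upper bound. If $i\in A_a$, then \eqref{eq:overlap} implies $P_a(i\in L)\ge\eta$. Consequently,
\[
\eta\,\bfx_{A_a}\le\sum_{B\text{ small}}P_a(L=B)\,\bfx_{A_a\cap B}
\]
componentwise. As $D$-norms are monotone, $\eta\norm{\bfx_{A_a}}_D\le M\norm{\bfx_{A_a}}_p$. Summation over $a$ gives
\begin{equation}\label{eq:upper}
\norm{\bfx}_D\le\frac M\eta\norm{\bfx}_{\cA,p}.
\end{equation}

For the lower bound we first show that a small set contains fewer than $m$ points of $T$. Otherwise there would be a small set $J\subset T$ with $\abs J=m$. Nonnegative numbers satisfy $\max_ay_a\ge\sum_ay_a-\sum_{a<b}\min(y_a,y_b)$, and so
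\[
Mm^{1/p}\ge\norm{\bfone_J}_D\ge E\Big(\max_{a\in J}Y_a\Big)\ge mc-\binom m2\eta\ge\frac{mc}2 .
\]
This contradicts the choice of $m$. In particular, $\abs{L\cap T}\le m$.

Next we show that a small set $B$ meets at most $n_0:=(mM/\eta)^q$ blocks. Let $T_B$ consist of those $a\in T$ for which $A_a$ meets $B$, put $n:=\abs{T_B}$, and assume $n\ge1$. Choose $j_a\in A_a\cap B$ for $a\in T_B$. By \eqref{eq:overlap},
\[
n\eta\le\sum_{a\in T_B}E\left(1(a\in L)Z_{j_a}\right)\le mE\Big(\max_{a\in T_B}Z_{j_a}\Big)\le mMn^{1/p},
\]
which means $n\le n_0$.

Now choose in each block one index at which $\bfx$ is largest, and let $J$ be the set of these indices. Then $\abs{J\cap L}\le n_0$, and therefore
\begin{equation}\label{eq:lower}
c\norm{\bfx}_\cA=c\sum_{j\in J}x_j\le E\Big(\sum_{j\in J\cap L}x_jZ_j\Big)\le n_0\norm{\bfx}_D.
\end{equation}

It remains to estimate the constants. From $2M/c\le(1280/\delta^4)^q$ and $6^4=1296$ we get $m\le(6/\delta)^{4q^2}$ and $mM/\eta=m^2M/c\le(6/\delta)^{12q^2}$. Hence $M/\eta$ and $n_0/c$ are at most $C$, and \eqref{eq:upper} and \eqref{eq:lower} prove the theorem.
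\end{proof}

\begin{rem}\upshape
Since $C$ is free of $d$, Theorem \ref{thm:main} extends to generators $(Z_t)_{t\in I}$ on an arbitrary index set $I$, with assumption and conclusion stated for finitely supported $\bfx$. Indeed, the equivalence relations on $I$ form a compact subset of $\set{0,1}^{I\times I}$. For each $\bfx$, the relations whose classes satisfy \eqref{eq:sandwich} form a closed subset, and by Theorem \ref{thm:main} finitely many of these subsets always have a common point.
\end{rem}

\section{The Critical Exponent}\label{sec:exponent}

Throughout this section $1<K<2$ and $\alpha:=\log_2K\in(0,1)$. Theorem \ref{thm:main} bounds the \emph{extremal coefficient} $\norm{\bfone_B}_D$ of a subset $B$ of a block by a multiple of $\abs B^{1/p}$, where $1/p>\alpha$. An argument based on ranks allows us to reach the exponent $\alpha$ itself.

\begin{theorem}\label{thm:endpoint}
Let $1<K<2$. There is a constant $C_K$, depending only on $K$, such that every $K$-doubling $D$-norm on $\R^d$ admits a partition $\cA$ with
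\[
C_K^{-1}\norm{\bfx}_\cA\le\norm{\bfx}_D\le C_K\,d^{\log_2K}\norm{\bfx}_\cA,\qquad\bfx\in\R^d,
\]
and with $\norm{\bfone_B}_D\le C_K\abs B^{\log_2K}$ for every subset $B$ of a block.
\end{theorem}

\begin{proof}
Put $\beta:=(1+2\alpha)/3$ and $\kappa:=\max(2\beta-1,\alpha/2)$. Then $0<\kappa<\alpha<\beta<1$. Theorem \ref{thm:main} with $p=1/\beta$ provides a partition $\cA$ and a constant $C_0\ge1$ that depends only on $K$. This settles the lower bound. Since $\norm{\bfx}_D\le\sum_{A\in\cA}\norm{\bfx_A}_\infty\norm{\bfone_A}_D$, it remains to prove the last assertion. Let $B$ be a subset of a block, with $n:=\abs B\ge1$.

Write $y_1^*\ge\dots\ge y_d^*$ for the ordered values of $\abs{y_1},\dots,\abs{y_d}$. For $t>0$ define
\begin{equation}\label{eq:thinning}
\norm{\bfy}_{(t)}:=\sum_{k=1}^de^{-tk}y_k^*=\frac{E(\norm{\bfy\bfxi}_\infty)}{e^t-1},
\end{equation}
where $\xi_1,\dots,\xi_d$ are independent Bernoulli variables with mean $1-e^{-t}$. By the rearrangement inequality, $\sum_{i\in J}\abs{y_i}e^{-tk_i}\le\norm{\bfy_J}_{(t)}$ whenever the $k_i$, $i\in J$, are distinct positive integers. For $i\in B$ let $R_i\in[n]$ be the rank of $Z_i$ among $(Z_j)_{j\in B}$ in decreasing order, with ties broken by the index. Put
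\[
u_i(t):=E\left(Z_ie^{-tR_i}\right)\in[0,1],\qquad H(t):=\sum_{i\in B}u_i(t)=E\left(\norm{\bfZ_B}_{(t)}\right).
\]

If $B$ is listed according to increasing values of $\min(R_i,R_i')$, then $i$ has position at most $2\min(R_i,R_i')$. As $\max(a,b)\ge a+b-\sqrt{ab}$ for $a,b\ge0$, we get
\[
\norm{\bfZ_B\bfZ'}_{(t)}\ge\sum_{i\in B}Z_iZ_i'\left(e^{-2tR_i}+e^{-2tR_i'}-e^{-tR_i}e^{-tR_i'}\right).
\]
Taking expectations and using Lemma \ref{lem:transfer}, we arrive at
\begin{equation}\label{eq:recursion}
2H(2t)\le KH(t)+\sum_{i\in B}u_i(t)^2 .
\end{equation}

For $J\subset B$ with $\abs J=k$, equation \eqref{eq:thinning}, Theorem \ref{thm:main} and Jensen's inequality give
\[
\sum_{i\in J}u_i(t)\le E\left(\norm{\bfZ_J}_{(t)}\right)\le\frac{E(\norm{\bfxi_J}_D)}t\le\frac{C_0}tE\Big(\Big(\sum_{i\in J}\xi_i\Big)^\beta\Big)\le\frac{C_0(kt)^\beta}t .
\]
The $k$-th largest of the numbers $u_i(t)$ is thus at most $C_0\min(1,(kt)^{\beta-1})$. Because $2\beta-2\le\kappa-1\le0$, its square is at most $C_0^2(kt)^{\kappa-1}$. We sum over $k\le n$ and set $\Phi(t):=tH(t)$ and $C_1:=C_0^2/\kappa$. Then \eqref{eq:recursion} becomes
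\[
\Phi(2t)\le K\Phi(t)+C_1(nt)^\kappa .
\]
Starting from $\Phi(1/n)\le1$, we obtain by iteration
\[
\Phi(2^j/n)\le C_2K^j,\quad j\ge0,\qquad\text{where } C_2:=1+\frac{C_1}{1-2^{\kappa-\alpha}}.
\]
For $j=\lceil\log_2n\rceil$ we have $t:=2^j/n\in[1,2)$ and $K^j\le2n^\alpha$. Hence
\[
\norm{\bfone_B}_D\le e^tH(t)\le e^2\Phi(t)\le2e^2C_2n^\alpha.\qedhere
\]
\end{proof}

The logistic norm is an obvious candidate for showing that $\alpha$ is optimal, but we need a tail that is dominated by a shift of itself after convolution. Sequences of the form $b^{-j}j^{-2}$ are the classical examples in the theory of convolution tails; see \citet{cnw73} and \citet{foko07}.

\begin{exam}\label{exam:sharp}\upshape
Let $d\ge2$, and let $k$ be the largest integer with $k^32^k\le d$. Then $1\le k\le\log_2d$ and $d\le16k^32^k$, so that
\begin{equation}\label{eq:k}
k\ge\log_2d-3\log_2\log_2d-4.
\end{equation}
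Put $b:=2+7/k$. Let $S,S',S_1,\dots,S_d$ be independent and identically distributed on $\set{0,1,2,\dots}$ with
\[
P(S\ge j)=t_j:=\frac1{k\,j^2b^j},\qquad j\in\N.
\]
For $n\ge2$ we have
\[
\sum_{j=1}^{n-1}\frac1{j^2(n-j)^2}=\frac1{n^2}\sum_{j=1}^{n-1}\left(\frac1j+\frac1{n-j}\right)^2\le\frac{2\pi^2}{3n^2}\le\frac7{n^2},
\]
and therefore
\[
P(S+S'\ge n)\le2t_n+\sum_{j=1}^{n-1}t_jt_{n-j}\le bt_n\le t_{n-1}.
\]
Thus $S+S'$ is stochastically dominated by $S+1$. Moreover, $E(2^S)=1+\sum_{j\ge1}2^{j-1}t_j\le2$, so Jensen's inequality shows that $\mu:=E(K^S)$ lies in $[1,K]$.

Let $\norm\cdot_D$ be generated by $Z_i:=K^{S_i}/\mu$, $i\in[d]$. The components are independent, so the domination can be applied to all of them at once:
\[
\norm{\bfx}_{D^2}\le\mu^{-2}E\Big(\max_i\abs{x_i}K^{S_i+1}\Big)=\frac K\mu\norm{\bfx}_D.
\]
Hence this norm is $K$-doubling. Its extremal coefficients satisfy
\begin{equation}\label{eq:exam_upper}
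\norm{\bfone_B}_D\le E\Big(\Big(\sum_{i\in B}2^{S_i}\Big)^\alpha\Big)\le(2\abs B)^\alpha,\qquad B\subset[d].
\end{equation}

For $1\le j\le k$ we have $b^j\le e^42^j$, and so $t_j\ge e^{-4}2^{k-j}/d$. If $\abs B\ge d/m$ for some $m\ge1$, it follows that
\[
E\Big(\max_{i\in B}S_i\Big)\ge\sum_{j=1}^k\left(1-e^{-\abs Bt_j}\right)\ge k-c_m,\qquad c_m:=\sum_{l=0}^\infty\exp\left(-\frac{2^l}{e^4m}\right)<\infty.
\]
Jensen's inequality, the bound $\mu\le K$ and \eqref{eq:k} now give
\begin{equation}\label{eq:exam_lower}
\log\norm{\bfone_B}_D\ge\left(\log_2d-3\log_2\log_2d-c_m-5\right)\log K.
\end{equation}
\end{exam}

\begin{prop}\label{prop:sharp}
Let $1<K<2$, $d\ge2$ and $C\ge1$. Suppose that the $K$-doubling norm of Example \ref{exam:sharp} satisfies $C^{-1}\norm\cdot_\cA\le\norm\cdot_D\le\Lambda\norm\cdot_\cA$ for some partition $\cA$. Then
\[
\Lambda\ge c(K,C)\left(\frac d{(\log_2d)^3}\right)^{\log_2K},
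\]
where $c(K,C)>0$ does not depend on $d$. Consequently, for any $p\in(1,\infty)$ and any $K>2^{1/p}$, the conclusion of Theorem \ref{thm:main} fails for every constant $C$ independent of $d$.
\end{prop}

\begin{proof}
Apply \eqref{eq:exam_upper} to a set with exactly one point in each block. This gives $\abs{\cA}/C\le(2\abs{\cA})^\alpha$, so the number of blocks is at most $m:=(2C)^{1/(1-\alpha)}$. Some block $A$ has at least $d/m$ elements. Since $\Lambda\ge\norm{\bfone_A}_D$, the first assertion follows from \eqref{eq:exam_lower}.

For the second one we may decrease $K$, and so assume $2^{1/p}<K<2$. If \eqref{eq:sandwich} held, we could take $\Lambda=Cd^{1/p}$. As $1/p<\log_2K$, this is impossible for large $d$.
\end{proof}

\section{Almost Idempotent $D$-Norms}\label{sec:almost}

If $K$ is close to one, the partition can be read off from the bivariate extremal coefficients. Put
\[
\tau_{ij}:=\norm{\bfone_{\set{i,j}}}_D-1=E\left((Z_i-Z_j)^+\right)=1-E(\min(Z_i,Z_j)).
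\]
This is the total variation distance of $P_i$ and $P_j$. We also need the third power $\norm{\bfx}_{D^3}:=E(\norm{\bfx\bfZ}_{D^2})$. A $K$-doubling norm satisfies $\norm\cdot_{D^3}\le K\norm\cdot_{D^2}\le K^2\norm\cdot_D$. Both of the following lemmas rest on the familiar improvement of a test by a majority vote.

\begin{lemma}\label{lem:pairs}
Let $\norm\cdot_D$ be $(1+\eps)$-doubling with $0\le\eps\le1/500$. Then for all $i,j\in[d]$, either $\tau_{ij}\le30\eps$ or $\tau_{ij}\ge1-30\eps$. The first alternative defines an equivalence relation on $[d]$.
\end{lemma}

\begin{proof}
Let $i\ne j$, $\tau:=\tau_{ij}$, $F:=\set{Z_i>Z_j}$, $a:=P_i(F)$ and $b:=P_j(F)$. Then $a-b=\tau$. Put $u:=\abs{a+b-1}\le1$. The total variation distance of the threefold products of $P_i$ and $P_j$ is $\norm{\bfone_{\set{i,j}}}_{D^3}-1=:\tau+\Delta$, and
\[
\Delta\le\left((1+\eps)^2-1\right)(1+\tau)\le3\eps(1+\tau).
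\]
Consider the event that $F$ occurs in both of the first two trials, and the event that it occurs in at least one of them. They show that
\[
\tau+\Delta\ge\tau\max(a+b,\,2-a-b)=\tau(1+u),
\]
so $\Delta\ge\tau u$. The event that $F$ occurs in at least two of the three trials gives
\[
\tau+\Delta\ge(3a^2-2a^3)-(3b^2-2b^3)=\tau+\frac{\tau(1-\tau^2)}2-\frac32\tau u^2 .
\]
Together these bounds imply $\tau(1-\tau^2)\le5\Delta$. Hence $\tau(1-\tau)\le15\eps$, which proves the dichotomy. Transitivity follows from the triangle inequality, because $60\eps<1-30\eps$.
\end{proof}

\begin{lemma}\label{lem:transversal}
Under the assumptions of Lemma \ref{lem:pairs}, the partition $\cA$ into equivalence classes satisfies $\norm\cdot_D\ge(1-6\eps)\norm\cdot_\cA$.
\end{lemma}

\begin{proof}
For a nonempty set $T\subset[d]$ let $\gamma(T)>0$ be the minimum of $\norm{\bfx}_D$ over the probability vectors supported on $T$. By monotonicity of the norm it suffices to show that $\gamma(T)\ge1-6\eps$ whenever the elements of $T$ are pairwise inequivalent.

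We first prove, for arbitrary $T$, that
\begin{equation}\label{eq:gap}
\gamma(T)\ge3/4\implies\gamma(T)\ge1-6\eps.
\end{equation}
Write $\gamma=\gamma(T)$, and let $0<\gamma'<\gamma$. If $\bfw$ is a probability vector on $T$ and the random index $I\in T$ maximizes $w_iZ_i$, then $\sum_iw_iP_i(I=i)=\norm{\bfw}_D\ge\gamma$. By Lemma \ref{lem:minimax} there is a randomized function $I$ of $\bfZ$ with $P_i(I=i)\ge\gamma'$ for all $i\in T$. Take three independent copies of $(\bfZ,I)$. The events that at least two copies of $I$ equal $i$ are disjoint for different $i$, and $s\mapsto3s^2-2s^3$ increases on $[0,1]$. Thus every probability vector $\bfx$ on $T$ satisfies $\norm{\bfx}_{D^3}\ge3\gamma'^2-2\gamma'^3$. Letting $\gamma'\uparrow\gamma$, we get $(1+\eps)^2\gamma\ge3\gamma^2-2\gamma^3$. Hence $(2\gamma-1)(1-\gamma)\le3\eps$, which implies \eqref{eq:gap}.

Now we use induction on the number of elements. Singletons have $\gamma=1$. Suppose that $\gamma(T)\ge1-6\eps$ and that $j$ is equivalent to no element of $T$. For $\bfy\ge\bfzero$ and $i\in T$, Lemma \ref{lem:pairs} gives
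\[
\norm{\bfy}_D\ge y_i+y_j-E(\min(y_iZ_i,y_jZ_j))\ge(1-30\eps)(y_i+y_j).
\]
For a probability vector $\bfx$ on $T\cup\set j$ we conclude that
\begin{align*}
(1+\eps)\norm{\bfx}_D\ge E\left(\norm{\bfx\bfZ}_D\right)&\ge(1-30\eps)E\Big(\max_{i\in T}x_iZ_i+x_jZ_j\Big)\\
&\ge(1-30\eps)(1-6\eps).
\end{align*}
So $\gamma(T\cup\set j)\ge1-37\eps\ge3/4$, and \eqref{eq:gap} completes the induction.
\end{proof}

\begin{theorem}\label{thm:almost}
Let $1<p<\infty$ and $1\le K=1+\eps<2^{1/p}$, and suppose that $\eps\le\delta/500$ with $\delta$ from \eqref{eq:delta}. Let $\norm\cdot_D$ be $K$-doubling, and let $\cA$ consist of the classes of the relation $\tau_{ij}\le30\eps$. Then
\[
(1-6\eps)\norm{\bfx}_\cA\le\norm{\bfx}_D\le\left(\frac4\delta\right)^{1/p}\left(1+\frac{500\eps}\delta\right)\norm{\bfx}_{\cA,p},\qquad\bfx\in\R^d.
\]
\end{theorem}

\begin{proof}
In view of Lemma \ref{lem:transversal} and the triangle inequality, we only have to prove the upper bound for a nonzero $\bfx\ge\bfzero$ supported on one class $A$. Put $X:=\norm{\bfx\bfZ}_p$ and $W:=X/N$, and fix $a\in A$.

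Let $F:=\set{XZ_a'\ge X'Z_a}$, and choose $\bfg:=\bff$ on $F$ and $\bfg:=\bff'$ on $F^\complement$. For $i\in A$ we have $E(Z_i'1_F\mid\bfZ)\ge E(Z_a'1_F\mid\bfZ)-30\eps$, and hence
\[
\sum_ix_iE\left(Z_iZ_i'\varphi_i1_F\right)\ge E\left(XZ_a'1_F\right)-30\eps N.
\]
The same estimate holds on $F^\complement$ with $\bfZ$ and $\bfZ'$ interchanged. By \eqref{eq:test} and Jensen's inequality, applied conditionally on $\bfZ$,
\[
(K+60\eps)N\ge E\left(\max(XZ_a',X'Z_a)\right)\ge E\left(\max(X,NZ_a)\right)=N+NE\left((Z_a-W)^+\right).
\]
We have shown that $E((Z_a-W)^+)\le61\eps$ for every $a\in A$.

Put $\lambda:=(1-244\eps/\delta)^{-1}$, so that $1\le\lambda\le1+500\eps/\delta$, and let $F_i:=\set{Z_i\le\lambda W}$. Outside $F_i$ we have $Z_i-W\ge(244\eps/\delta)Z_i$. It follows that $P_i(F_i^\complement)\le\delta/4$ for $i\in A$; if $\eps=0$, then $F_i^\complement$ is a null set. On $F_i$ we have $Z_i\varphi_i\le Z_i(\lambda x_i/N)^{p-1}$. Lemma \ref{lem:key} now yields
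\[
\frac\delta2N\le\left(\frac\lambda N\right)^{p-1}\norm{\bfx}_p^p+\frac\delta4N.
\]
Therefore $\norm{\bfx}_D\le N\le(4/\delta)^{1/p}\lambda\norm{\bfx}_p$.
\end{proof}

The partition in Theorem \ref{thm:almost} does not depend on $p$. If $\eps=0$, then $\delta=1$, and letting $p\to\infty$ gives $\norm\cdot_D=\norm\cdot_\cA$, as in Theorem \ref{thm:falk}. If $0<\eps\le1/1000$, we may define $p$ by $2^{1/p}=1+2\eps$. Then $\delta=1/2$, and both constants are $1+O(\eps)$, uniformly in the dimension.

We close with the stability constant of the idempotent $D$-norms. No restriction on the doubling is needed here.

\begin{cor}\label{cor:ulam}
The least constant $\Gamma_d$ for which \eqref{eq:ulam} holds for all $D$-norms on $\R^d$ is finite, and
\[
\lim_{d\to\infty}\frac{\Gamma_d}{\log_2d}=1.
\]
\end{cor}

\begin{proof}
Fix $\sigma\in(0,1/3]$. Given a $D$-norm, define $K=1+\eps$ by $\log K=\rho(\norm\cdot_D,\norm\cdot_{D^2})$. We claim that some partition satisfies
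\begin{equation}\label{eq:claim}
\rho\left(\norm\cdot_D,\norm\cdot_\cA\right)\le\left((1+\sigma)\log_2d+b_\sigma\right)\log K,
\end{equation}
where $b_\sigma$ depends only on $\sigma$. The case $K=1$ has just been dealt with.

If $K>\sqrt2$, split $[d]$ into at most $\lceil\sqrt d\rceil$ blocks, each with at most $\lceil\sqrt d\rceil$ elements. From $\norm\cdot_\infty\le\norm\cdot_D\le\norm\cdot_1$ we get
\[
\rho\left(\norm\cdot_D,\norm\cdot_\cA\right)\le\log(2\sqrt d)\le(\log_2d+2)\log K.
\]

If $1<K\le\sqrt2$, define $p$ by $2^{1/p}=K^{1+\sigma}$. Then $p\ge3/2$ and $q\le3$. The convexity of $s\mapsto K^s$ gives $\delta\ge\sigma/(1+\sigma)\ge\sigma/2$. Furthermore,
\[
\norm\cdot_{\cA,p}\le d^{1/p}\norm\cdot_\cA,\qquad\log d^{1/p}=(1+\sigma)\log_2d\,\log K.
\]
For $\eps\le\sigma/1000$ we apply Theorem \ref{thm:almost}. The logarithms of its two constants are bounded in absolute value by $b_\sigma\log K$, because $\eps\le2\log K$ and $1/p\le2\log K$. For $\eps>\sigma/1000$ we apply Theorem \ref{thm:main}. Here $\log C\le351\log(12/\sigma)$ and $\log K\ge\log(1+\sigma/1000)$, so again $\log C\le b_\sigma\log K$ for a suitable $b_\sigma$. This proves \eqref{eq:claim}. Hence $\Gamma_d$ is finite and, as $\sigma$ was arbitrary, $\limsup_{d\to\infty}\Gamma_d/\log_2d\le1$.

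For the converse take the norm of Example \ref{exam:sharp}, whose distance to its square is at most $\log K$. If $\cA$ has at least two blocks, then \eqref{eq:exam_upper}, applied to two points from different blocks, gives $\rho(\norm\cdot_D,\norm\cdot_\cA)\ge\log(2/K^2)$. If $\cA$ has one block, the distance is at least $\log\norm{\bfone_{[d]}}_D$, to which \eqref{eq:exam_lower} applies with $m=1$. Dividing by $\log K$ and letting $K\downarrow1$, we obtain
\[
\Gamma_d\ge\log_2d-3\log_2\log_2d-c_1-5.\qedhere
\]
\end{proof}

\end{document}
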